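# Stride: Least-Squares Q-Learning for Optimal Stopping in Almost Linear Time, at Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We present **Stride**, a method for solving the nonlinear projected Bellman equation of Q-learning for optimal stopping with linear function approximation. The usual way to solve this equation is fitted value iteration, which makes about $1/(1-\gamma)$ passes over the data when the discount factor is $\gamma$. Given $n\ge d$ transitions recorded along sample paths and $d$ features, Stride reaches relative error $\varepsilon$ in $n^{1+o(1)}d\log(1/\varepsilon)+\tilde O(d^\omega)$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. The bound does not depend on the discount factor, the mixing time or the conditioning of the features, and it holds for $\gamma=1$. Up to the factor $n^{o(1)}$, the whole control problem therefore costs as much as one dense least-squares regression. The best horizon-free bound we know how to obtain from earlier methods is $\tilde O(nd^2)$. The result covers all nondecreasing nonexpansive scalar backups, including those of stopping games and entropy-regularized stopping. For large $d$ we also give a stochastic method with cost $\tilde O((n+\sqrt{n/\mu})d)$, where $1/\mu$ is the condition number that enters linearly in the bounds for variance-reduced temporal difference learning.

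## 1 Introduction

This paper is about finding $\theta\in\mathbb R^d$ such that

$$
F(\theta):=\lambda\theta+\sum_{t=1}^n\phi_t\Big(\phi_t^\top\theta-b_t(\phi_{t+1}^\top\theta)\Big)=0. \tag{1}
$$

Here $\phi_1,\dots,\phi_n\in\mathbb R^d$ are the features of consecutively visited states, $\phi_{n+1}:=0$, and $\lambda\ge0$ is an optional ridge parameter. The *backup* $b_t:\mathbb R\to\mathbb R$ turns the predicted value of the next state into a regression target for the current state. Several sample paths may be listed one after another, with a constant backup at the end of each.

The main example is optimal stopping, where

$$
b_t(v)=r_t+\gamma\max\{g_{t+1},v\}. \tag{2}
$$

In (2), $r_t$ is the running reward and $g_{t+1}$ is the payoff for stopping at the next state. Equation (1) is then the sample version of the fixed-point equation of Tsitsiklis and Van Roy (1999). It is a classical setting in which Q-learning with function approximation provably converges, and a basis of regression methods for pricing American options.

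### 1.1 Fitted value iteration

The standard method for (1) freezes the targets, solves a regression problem, and repeats (Tsitsiklis and Van Roy, 2001; Yu and Bertsekas, 2007):

$$
\theta_{k+1}=\arg\min_\theta\ \lambda\|\theta\|^2+\sum_{t=1}^n\big(\phi_t^\top\theta-b_t(\phi_{t+1}^\top\theta_k)\big)^2. \tag{3}
$$

With randomized preconditioning, one regression costs $\tilde O(nd+d^\omega)$ operations (Clarkson and Woodruff, 2013; Cohen, 2016). Throughout, $\tilde O$ hides logarithmic factors, and $\omega>2$ is any exponent for which $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations.

### 1.2 Long horizons

Iteration (3) contracts by a factor $\gamma$, so the number of regressions grows with the horizon $1/(1-\gamma)$. The horizon is large when a continuous-time problem is discretized finely. Moreover, $F$ is not a gradient, and momentum does not accelerate value iteration on general nonreversible chains (Goyal and Grand-Clément, 2023).

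Finite-horizon methods with separate parameters for every date need only one backward sweep (Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001). Once parameters are shared across time, one is back to a fixed-point equation such as (1).

### 1.3 Least-squares and stochastic methods

If the backups are affine, (1) is a linear system. Solving it directly is least-squares temporal difference learning, or LSTD (Bradtke and Barto, 1996). Our convention at the end of a path is that of pathwise LSTD (Lazaric et al., 2012). Cheaper alternatives use stochastic approximation (Prashanth et al., 2013), low-rank preconditioning (Pan et al., 2017) or variance reduction (Du et al., 2017; Mustafin et al., 2024). Their rates depend on the spectrum of the system.

For stopping there is no fixed linear system to solve, because the set of states at which one stops changes with $\theta$. The matrix-gain methods of Choi and Van Roy (2006), Yu and Bertsekas (2007) and Chen et al. (2020) spend at least $d^2$ operations per transition and have asymptotic guarantees. Cutting-plane methods remove the dependence on the horizon but make $\tilde O(d)$ passes over the data.

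This leaves a basic question open. *Can the stopping equation be solved for roughly the price of one regression, whatever the horizon?*

**Table 1.** Cost of solving (1) to high accuracy for $n\ge d$, omitting logarithmic factors.

| method | backups | operations | free of horizon and conditioning? |
|---|---|---|---|
| fitted value iteration (3) | nonlinear | $nd/(1-\gamma)+d^\omega$ | no |
| direct LSTD | affine | $nd^{\omega-1}$ | yes |
| TD-SVRG (Mustafin et al., 2024) $^{(a)}$ | affine | $(n+1/\mu)d$ | no |
| cutting planes (Jiang et al., 2020) $^{(b)}$ | nonlinear | $nd^2$ | yes |
| **Stride** (Corollary 3.8) | nonlinear | $n^{1+o(1)}d+d^\omega$ | yes |
| **stochastic method** (Theorem 5.1) $^{(a)}$ | piecewise affine | $(n+\sqrt{n/\mu})d$ | no |

$^{(a)}$ Features have norm at most one, and $\mu$ is defined in Section 5. The TD-SVRG bound is the one for balanced data.
$^{(b)}$ This is a general-purpose method, applied here with $F$ as the separation oracle.

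## 2 Contributions

### 2.1 Stride: a recursive solver that skips most of the path

Stride (Algorithm 1) does most of its iterations on subsampled copies of the data. It keeps every $B$-th state and accounts for the skipped states through corrections that stay frozen during a recursive call. Three facts make this work.

**The problem is a gradient plus an area.** View the features as the vertices of a closed polygon. Equation (1) reduces to logarithmically many equations, each the sum of a convex gradient and one fixed skew-symmetric matrix. That matrix is the signed area of the polygon, and it does not depend on the stopping decisions.

**These equations are self-similar.** An equation on $m$ vertices reduces to $\tilde O(B)$ equations of the same type on $m/B$ vertices. The total size thus grows by only a polylogarithmic factor per level.

**The nonlinearities can be compressed.** A retained vertex inherits the kinks of all the vertices it replaces, so subsampling alone saves no nonlinear work. We replace each scalar nonlinearity by one with $O(\log n)$ pieces and show that a convex merit function still falls by a constant factor.

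**Earlier ideas we use.** The symmetric part of the temporal difference matrix is known to involve a Dirichlet form (Ollivier, 2018; Liu and Olshevsky, 2021). Our inner iteration is the splitting method of Tseng (2000), nested as in operator sliding (Lan and Ouyang, 2021; Kovalev and Borodich, 2024). The compression step follows the pattern of iterative refinement (Adil et al., 2019) and uses a self-dual merit function (Brezis and Ekeland, 1976; Ghoussoub, 2009). The overall design is related to monotone multigrid (Kornhuber, 1994) and recursive preconditioning (Spielman and Teng, 2014). Those methods exploit the sparsity of a mesh or a graph, whereas our features are arbitrary dense vectors.

### 2.2 Stride applied to optimal stopping

The backups (2) satisfy our assumptions for every $\gamma\in(0,1]$, which answers the question above.

> *The projected Bellman equation of optimal stopping can be solved in time almost linear in the size of the feature matrix, plus $\tilde O(d^\omega)$. No assumption on the horizon, mixing, reversibility or conditioning is needed.*

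With constant backups, (1) is an arbitrary least-squares problem. A polynomial improvement of our bound would therefore also improve dense regression.

### 2.3 Extensions

When $d$ is large, the term $d^\omega$ may dominate. Section 5 gives a stochastic method that stores no $d\times d$ matrix and spends $O(d)$ operations per step. It attains the accelerated rate familiar from convex finite sums (Allen-Zhu, 2017), although (1) is neither linear nor the gradient of a function.

## 3 Theory

### 3.1 Assumptions

We write $\|x\|_M^2=x^\top Mx$ and let $\Phi$ be the matrix with rows $\phi_1^\top,\dots,\phi_n^\top$.

**Assumption 3.1.** Each $b_t$ is nondecreasing and $\gamma$-Lipschitz, where $\gamma\in(0,1]$.

**Assumption 3.2.** The matrix $\Sigma:=\Phi^\top\Phi+\lambda I$ is positive definite.

We assume nothing about how the data were generated. Arithmetic operations, comparisons, square roots and evaluations of a backup have unit cost.

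Call a function $\psi:\mathbb R\to\mathbb R$ *admissible* if it is nondecreasing and 1-Lipschitz. Such a function satisfies

$$
(\psi(u)-\psi(v))^2\le(\psi(u)-\psi(v))(u-v). \tag{4}
$$

A family $\psi=(\psi_t)$ acts on vectors coordinate by coordinate. Primes never denote derivatives.

### 3.2 Polygon equations

Fix an integer $B\ge2$. Let $N=B^J$ be the smallest power of $B$ exceeding $n$, so that $N\le Bn$. Put $\Lambda=2N^2$.

A *polygon* of length $m\le N$ is a sequence $z_0,\dots,z_m\in\mathbb R^d$ with $z_0=z_m=0$. Let $Z$ and $\Delta$ be the $m\times d$ matrices with rows $z_t^\top$ and $(z_{t+1}-z_t)^\top$, for $0\le t<m$. The *energy* and the *area* of the polygon are

$$
D=\Delta^\top\Delta,\qquad W=\tfrac12(\Delta^\top Z-Z^\top\Delta).
$$

**Definition 3.3.** Given a polygon, a positive definite matrix $P\succeq D$, admissible functions $\psi_0,\dots,\psi_{m-1}$ and a vector $c$, the associated *polygon equation* is

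$$
r(\theta):=(P+W)\theta+Z^\top\psi(Z\theta)-c=0. \tag{5}
$$

It has a unique solution (Appendix A), which we denote by $\theta^\circ$.

The *data polygon* has length $N$, with $z_t=\sqrt\gamma\,\phi_t$ for $1\le t\le n$ and $z_t=0$ otherwise. For this polygon, define

$$
G=\lambda I+(1-\gamma)\Phi^\top\Phi+\tfrac12D,\qquad e_t(u)=u-\gamma^{-1/2}\,b_t(\gamma^{-1/2}u),
$$

with $e_t=0$ for $t\notin\{1,\dots,n\}$. Each $e_t$ is admissible. Appendix A verifies that

$$
F(\theta)=(G+W)\theta+Z^\top e(Z\theta+\Delta\theta),\qquad \frac{\Sigma}{2n^2}\preceq G\preceq2\Sigma. \tag{6}
$$

### 3.3 Three technical lemmas

The lemmas correspond to the three facts in Section 2.1. They are proved in Appendix B.

**Reduction to polygon equations.** We freeze the increments $\Delta\theta$ inside the nonlinearity in (6).

**Lemma 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $2G\preceq P\preceq4G$. Let $\mathcal T(\theta)$ be the solution $\theta^+$ of*

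$$
(P+W)\theta^++Z^\top e(Z\theta^++\Delta\theta)=(P-G)\theta, \tag{7}
$$

*which is a polygon equation on the data polygon. Then $\mathcal T$ is a $\sqrt{7/8}$-contraction in $\|\cdot\|_P$, and its fixed point is the unique solution $\theta_\star$ of (1).*

**Compression.** Consider any polygon equation and a point $\theta$ with residual $r=r(\theta)\neq0$. Set

$$
\rho=\|r\|_{P^{-1}},\qquad a=\rho/\Lambda,\qquad L=\lceil\log_2(2N^3)\rceil,\qquad \xi_t(u)=\psi_t(z_t^\top\theta+u)-\psi_t(z_t^\top\theta).
$$

Define $\tilde\xi_t$ at the knots $\pm2^ia$ by

$$
\tilde\xi_t(\pm a)=0,\qquad\tilde\xi_t(\pm2^ia)=\xi_t(\pm2^{i-1}a)\quad(1\le i\le L). \tag{8}
$$

Interpolate linearly between the knots, and extend by constants beyond the outermost ones. The *model equation* at $\theta$ is

$$
(P+W)x+Z^\top\tilde\xi(Zx)+r=0. \tag{9}
$$

To measure progress, let $h^*$ denote the convex conjugate of $h$ and define

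$$
h(\theta)=\tfrac12\|\theta\|_P^2+\sum_t\int_0^{z_t^\top\theta}\psi_t(u)\,du-c^\top\theta,\qquad\Gamma(\theta)=h(\theta)+h^*(-W\theta).
$$

**Lemma 3.5.** *For every $\theta$,*

$$
\frac1{2\Lambda}\|r(\theta)\|_{P^{-1}}^2\le\Gamma(\theta)\le\frac12\|r(\theta)\|_{P^{-1}}^2. \tag{10}
$$

*The functions $\tilde\xi_t$ are admissible, and the solution $x_\star$ of (9) satisfies $\|x_\star\|_P\le\rho$. If $\|x-x_\star\|_P\le\rho/(8\Lambda^3)$, then $\Gamma(\theta+x/4)\le\frac78\Gamma(\theta)$.*

**Skipping vertices.** Suppose $B$ divides $m$. The *coarse polygon* has vertices $z_0,z_B,\dots,z_m$, energy $D'$ and area $W'$. Let $\bar Z$ be the $m\times d$ matrix with rows $z_{B\lfloor t/B\rfloor}^\top$, and put

$$
\sigma=3B,\qquad E=Z-\bar Z,\qquad M=\begin{pmatrix}P&0\\0&I\end{pmatrix},\qquad K=\begin{pmatrix}W-W'&E^\top\\-E&0\end{pmatrix}.
$$

Define $\chi_t$ by $\chi_t(u+\sigma\tilde\xi_t(u))=\tilde\xi_t(u)$. This function is nondecreasing, $1/(\sigma+1)$-Lipschitz, and piecewise linear with $O(L)$ pieces.

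We solve (9) by iterating on pairs $w=(x,y)\in\mathbb R^d\times\mathbb R^m$, where $y$ estimates $\tilde\xi(Zx_\star)$. Given $w$, let $q=\sigma y+Ex$. The *coarse equation* is the equation of the form (5) on the coarse polygon with data

$$
P'=(\sigma+1)P,\qquad\psi'_k(u)=\sum_{t=kB}^{kB+B-1}\chi_t(u+q_t),\qquad c'=\sigma Px-(W-W')x-E^\top y-r. \tag{11}
$$

From an approximate solution $\hat x$ of the coarse equation we form

$$
\hat w=\big(\hat x,\ \chi(\bar Z\hat x+q)\big),\qquad w^+=\hat w-\sigma^{-1}M^{-1}K(\hat w-w). \tag{12}
$$

**Lemma 3.6.** *The data (11) define a polygon equation of length $m/B$. Let $\bar x$ be its solution, let $\zeta=1/(24N^2)$, and let $w_\star=(x_\star,\tilde\xi(Zx_\star))$. If $\|\hat x-\bar x\|_P\le\zeta\|x-\bar x\|_P$, then*

$$
\|w^+-w_\star\|_M\le\Big(1-\frac1{12B}\Big)\|w-w_\star\|_M.
$$

### 3.4 Main theorem

Set $S=\lceil8\log(\Lambda^3/\zeta^2)\rceil$ and $T=\lceil12B\log(16N\Lambda^3)\rceil$. The parameters $N,\Lambda,L,\zeta,S,T$ are the same at every depth of the recursion.

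---

**Algorithm 1: Stride.** Input: a polygon equation of length $m$ and a starting point $\theta$.

1. If $m=1$, return $P^{-1}c$.
2. Repeat $S$ times:
   1. Compute $r=r(\theta)$. If $r=0$, return $\theta$.
   2. Tabulate $\tilde\xi_t$ and $\chi_t$ using (8). Set $w=(x,y)=(0,0)$.
   3. Repeat $T$ times:
      - Call Stride on the coarse equation (11), starting at $x$, and let $\hat x$ be its output.
      - Replace $w$ by $w^+$ from (12).
   4. Set $\theta\leftarrow\theta+x/4$.
3. Return $\theta$.

---

**Theorem 3.7.** *On any polygon equation whose length is a power of $B$ not exceeding $N$, Stride started at $\theta$ returns $\hat\theta$ with*

$$
\|\hat\theta-\theta^\circ\|_P\le\zeta\|\theta-\theta^\circ\|_P. \tag{13}
$$

*Now let Assumptions 3.1 and 3.2 hold and let $2G\preceq P\preceq4G$. Put $\theta_0=0$, and let $\theta_{k+1}$ be the output of Stride on equation (7) with $\theta=\theta_k$, started at $\theta_k$. Then*

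$$
\|\theta_k-\theta_\star\|_\Sigma\le3n\,(0.96)^k\,\|\theta_\star\|_\Sigma. \tag{14}
$$

*Proof.* We prove (13) by induction on the length. If $m=1$, then $Z=0$ and $W=0$, so the output is exact.

Let $m>1$. Since $P'$ is a multiple of $P$, the induction hypothesis gives the accuracy required in Lemma 3.6. By Lemma 3.5 and (16) in Appendix A, $\|w_\star\|_M\le2N\rho$. After $T$ inner steps,

$$
\|x-x_\star\|_P\le2N\rho\,e^{-T/(12B)}\le\frac{\rho}{8\Lambda^3}.
$$

By Lemma 3.5, each of the $S$ rounds multiplies $\Gamma$ by at most $7/8$. Using (10) and (17),

$$
\|\hat\theta-\theta^\circ\|_P^2\le2\Lambda\,\Gamma(\hat\theta)\le\Lambda(7/8)^S\|r(\theta)\|_{P^{-1}}^2\le\Lambda^3(7/8)^S\|\theta-\theta^\circ\|_P^2.
$$

This gives (13).

For the second claim, Lemma 3.4 implies $\|\theta_k-\mathcal T(\theta_k)\|_P\le2\|\theta_k-\theta_\star\|_P$. Since $\zeta\le1/96$,

$$
\|\theta_{k+1}-\theta_\star\|_P\le\big(\sqrt{7/8}+2\zeta\big)\|\theta_k-\theta_\star\|_P\le0.96\,\|\theta_k-\theta_\star\|_P. \tag{15}
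$$

Finally, (6) gives $\Sigma/n^2\preceq P\preceq8\Sigma$, which turns (15) into (14). ∎

### 3.5 How long should the stride be?

We now count operations and choose $B$. Assume $n\ge\max\{d,3\}$.

**Preprocessing.** We have $2G=Y^\top Y$, where $Y$ stacks $\sqrt{2\lambda}\,I$, $\sqrt{2(1-\gamma)}\,\Phi$ and the at most $n+1$ nonzero rows of $\Delta$.

We use the following result of Cohen (2016). For $\delta\le1/2$, there is a sparse random sign matrix $\Pi$, suitably scaled, with $O(d\log(d/\delta))$ rows and $O(\log(d/\delta))$ nonzeros per column, such that for any fixed $Y$ with $d$ columns,

$$
\tfrac23Y^\top Y\preceq(\Pi Y)^\top\Pi Y\preceq\tfrac43Y^\top Y
$$

with probability at least $1-\delta$. On this event, $P=\frac32(\Pi Y)^\top\Pi Y$ satisfies $2G\preceq P\preceq4G$. Forming and inverting $P$ costs $O((nd+d^\omega)\log(d/\delta))$.

The polygon at depth $j$ is always the same one, of length $m=N/B^j$. For the first depth at which $m<d$, we also compute $P^{-1}z_t$ for all its vertices, at cost $O(d^\omega)$. These vertices include those of all deeper polygons.

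**Linear algebra.** The matrix at depth $j$ is $(\sigma+1)^jP$. Store each iterate in $\mathbb R^d$ together with its product with $P$. Store each right-hand side and residual together with its product with $P^{-1}$.

The algorithm then needs only inner products, linear combinations of stored vectors, and pairs $(s,P^{-1}s)$ in which $s$ is a linear combination of the current vertices. The vectors $Wx$, $W'x$, $Z^\top y$ and $E^\top y$ are all of this form. Such a pair costs $O(md)$: use the stored inverse if $m\ge d$, and the stored vectors $P^{-1}z_t$ otherwise.

**Scalar functions.** Each of the $S$ rounds evaluates each $\psi_t$ at $O(L)$ points. At depth zero, one evaluation costs $O(1)$ once $\Delta\theta_k$ is known. At greater depths it costs $O(BL)$ by (11), because the caller has tabulated the $\chi_t$. In particular, evaluations do not recurse.

**Total.** Excluding its recursive calls, one call costs

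$$
O\big(SmBL^2+STm(d+L)\big)=O(Bmd\log^3N).
$$

There are at most $(ST)^j\le(CB\log^2N)^j$ calls at depth $j$, for an absolute constant $C$. Summing over $0\le j\le J$ and enlarging $C$, one top-level call costs at most

$$
BNd\,(C\log N)^{2J+3}\le B^2nd\,(C\log N)^{2J+3}.
$$

A long stride makes $B^2$ large, and a short one makes $J$ large. The choice $B=\lceil\exp\sqrt{\log n\log\log n}\,\rceil$ gives $J=O(\sqrt{\log n/\log\log n})$ and balances the two. By (14), $O(\log(n/\varepsilon))$ top-level calls suffice, and setting up each one costs $O(nd)$.

**Corollary 3.8.** *Let Assumptions 3.1 and 3.2 hold, let $n\ge\max\{d,3\}$, and let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, the method finds $\theta$ with $\|\theta-\theta_\star\|_\Sigma\le\varepsilon\|\theta_\star\|_\Sigma$ in*

$$
nd\,e^{O(\sqrt{\log n\log\log n})}\log\frac1\varepsilon+O\Big((nd+d^\omega)\log\frac d\delta\Big)
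$$

*operations. The implied constants do not depend on the data, on $\gamma$ or on $\lambda$.*

## 4 Application to Optimal Stopping

Consider any collection of sample paths with $n$ transitions in total. Use the backups (2) inside each path. At the last transition of a path, stopping is forced, so the backup is the constant $r_t+\gamma g$, where $g$ is the terminal payoff. The fitted continuation value of a state with features $\phi$ is $\phi^\top\theta$, and the learned rule stops when the payoff is at least this value.

**Corollary 4.1 (Optimal stopping).** *Let $\gamma\in(0,1]$ and $n\ge\max\{d,3\}$, and let Assumption 3.2 hold. Suppose rewards and payoffs lie in $[-1,1]$. For $\varepsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$, one can compute $\theta$ with*

$$
\max_{t\le n}|\phi_t^\top\theta-\phi_t^\top\theta_\star|\le\varepsilon
$$

*in $n^{1+o(1)}d\log(1/\varepsilon)+O((nd+d^\omega)\log(d/\delta))$ operations.*

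*Proof.* Apply (20) from Appendix B to the points $\theta_\star$ and $0$. Together with (6) and $|b_t(0)|\le2$, this gives

$$
\frac{\|\theta_\star\|_\Sigma^2}{4n^2}\le\tfrac12\|\theta_\star\|_G^2\le-\theta_\star^\top F(0)\le2\sqrt n\,\|\theta_\star\|_\Sigma.
$$

Hence $\|\theta_\star\|_\Sigma\le8n^{5/2}$. Now use Corollary 3.8 with accuracy $\varepsilon/(8n^{5/2})$, and note that $|\phi_t^\top x|\le\|x\|_\Sigma$. ∎

**Other backups.** Corollary 3.8 applies unchanged in the following settings.

- *Zero-sum stopping games:* $b_t(v)=r_t+\gamma\min\{\bar g_{t+1},\max\{g_{t+1},v\}\}$.
- *Entropy-regularized stopping:* $b_t(v)=r_t+\gamma\tau\log(e^{g_{t+1}/\tau}+e^{v/\tau})$. The cost does not depend on the temperature $\tau>0$.
- *State-dependent discounting:* $\gamma$ may be replaced by any $\gamma_t\in[0,1]$ in these formulas and in (2).

## 5 Extensions

### 5.1 A stochastic method for large $d$

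Suppose $\|\phi_t\|\le1$, and let $\mu>0$ be a known number with $G\succeq n\mu I$. When it is positive, $\mu=(1-\gamma)\lambda_{\min}(\Phi^\top\Phi/n)+\lambda/n$ is a valid choice. For discounted policy evaluation with $\lambda=0$, the matrix $G/n$ is the symmetric part of the pathwise temporal difference matrix. The best $\mu$ is then the parameter that governs TD-SVRG (Mustafin et al., 2024).

**Theorem 5.1.** *Let Assumption 3.1 hold, let $\|\phi_t\|\le1$, and let $G\succeq n\mu I$. Suppose each backup is given explicitly as a piecewise affine function with $O(1)$ pieces, as in (2). For $\varepsilon\in(0,1/2]$, there is a randomized method that returns $\theta$ with $\mathbb E\|\theta-\theta_\star\|_\Sigma^2\le\varepsilon^2\|\theta_\star\|_\Sigma^2$ in*

$$
O\Big(\big(n+\sqrt{n/\mu}\big)\,d\,\log(2n+1/\mu)\,\log(n/\varepsilon)\Big)
$$

*operations.*

The method cuts the area $W$ into $O(n)$ triangles and adds a small symmetric term to each. It then solves (7) by applying one randomly chosen resolvent per step, while control variates stand in for all the others. Appendix C gives the method and its analysis.

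### 5.2 Limitations

Our bounds count exact arithmetic operations, and we do not analyze rounding errors. The factor $n^{o(1)}$ is large, so Corollary 3.8 is a complexity result and makes no claim about practical speed. Both methods need the transitions in path order, with a known value at the end of each path. Each backup may depend on only one unknown continuation value, so general Q-learning, with a maximum over several such values, is not covered.

# Appendix

## A Basic Facts

**Norm bounds.** Take a polygon of length $m\le N$ and a matrix $P\succeq D$. Since $z_0=0$, the Cauchy–Schwarz inequality gives $(z_t^\top x)^2\le t\|\Delta x\|^2$. Hence

$$
|z_t^\top x|\le\sqrt N\|x\|_P,\qquad\max\{\|Zx\|,\|\bar Zx\|\}\le N\|x\|_P,\qquad\|Wx\|_{P^{-1}}\le N\|x\|_P. \tag{16}
$$

The map $r$ in (5) is continuous and 1-strongly monotone in $\|\cdot\|_P$, so it has a unique zero. By (16), it is Lipschitz from $\|\cdot\|_P$ to $\|\cdot\|_{P^{-1}}$ with constant $1+N+N^2\le\Lambda$. Therefore

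$$
\|\theta-\theta^\circ\|_P\le\|r(\theta)\|_{P^{-1}}\le\Lambda\|\theta-\theta^\circ\|_P. \tag{17}
$$

For the same reasons, $h$ is 1-strongly convex and $\Lambda$-smooth in $\|\cdot\|_P$.

**Proof of (6).** The rows of $Z+\Delta$ are a cyclic permutation of the rows of $Z$. Thus $Z^\top\Delta+\Delta^\top Z+D=0$, and

$$
\sum_tz_t(z_t-z_{t+1})^\top=-Z^\top\Delta=\tfrac12D+W.
$$

For the data polygon and $1\le t\le n$,

$$
z_t\,e_t(z_{t+1}^\top\theta)=\gamma\phi_t\phi_{t+1}^\top\theta-\phi_tb_t(\phi_{t+1}^\top\theta).
$$

Summing over $t$ gives the formula for $F$. The bounds on $G$ follow from $D\preceq4\gamma\Phi^\top\Phi$ and $\gamma\Phi^\top\Phi\preceq n^2D$.

**The coarse polygon.** Telescoping inside each block of $B$ edges gives $\bar Z^\top\Delta=\sum_kz_{kB}(z_{(k+1)B}-z_{kB})^\top$. Row $kB+i$ of $E$ is the sum of the first $i$ edges of block $k$, and a coarse edge is the sum of all $B$ edges of its block. By Cauchy–Schwarz and $\sum_{i<B}i\le B^2/2$,

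$$
W-W'=\tfrac12(\Delta^\top E-E^\top\Delta),\qquad E^\top E\preceq\tfrac{B^2}2D,\qquad D'\preceq BD. \tag{18}
$$

## B Analysis of Stride

### B.1 Proof of Lemma 3.4

Shifts of admissible functions are admissible, and $P\succeq2G\succeq D$. So (7) is a polygon equation.

Take two inputs. Let $x$ be their difference, $x^+$ the difference of their outputs, and $y$ the difference of the corresponding vectors $e(Z\theta^++\Delta\theta)$. By (4), $\|y\|^2\le y^\top(Zx^++\Delta x)$. Hence

$$
y^\top Zx^+\ge\|y\|^2-y^\top\Delta x\ge-\tfrac14\|\Delta x\|^2\ge-\tfrac12\|x\|_G^2. \tag{19}
$$

Subtract the two copies of (7) and take the inner product with $x^+$. Since $W$ is skew-symmetric,

$$
(x^+)^\top P(x^+-x)+(x^+)^\top Gx\le\tfrac12\|x\|_G^2.
$$

The first term equals $\frac12(\|x^+\|_P^2-\|x\|_P^2+\|x^+-x\|_P^2)$. By Young's inequality, the second is at least $\frac34\|x\|_G^2-\|x^+-x\|_G^2$. Using $2G\preceq P\preceq4G$, we obtain

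$$
\|x^+\|_P^2\le\|x\|_P^2-\tfrac12\|x\|_G^2\le\tfrac78\|x\|_P^2.
$$

By (6), the fixed points of $\mathcal T$ are exactly the zeros of $F$. Banach's fixed-point theorem completes the proof. ∎

The computation (19), with $x$ in place of $x^+$, also shows that

$$
(\theta-\theta')^\top(F(\theta)-F(\theta'))\ge\tfrac12\|\theta-\theta'\|_G^2. \tag{20}
$$

### B.2 Proof of Lemma 3.5

**Step 1 (The merit function near $\theta$).** Note that $r=\nabla h(\theta)+W\theta$. Define

$$
R(x)=h(\theta+x)-h(\theta)-\nabla h(\theta)^\top x=\tfrac12\|x\|_P^2+\sum_t\int_0^{z_t^\top x}\xi_t(u)\,du.
$$

From the definitions,

$$
\begin{aligned}
R(x)+r^\top x&=h(\theta+x)-h(\theta)+x^\top W\theta,\\
R^*(-r-Wx)&=h^*(-W\theta-Wx)+h(\theta)+\theta^\top Wx.
\end{aligned}
$$

Adding these and using skew-symmetry gives

$$
\Gamma(\theta+x)=R(x)+r^\top x+R^*(-r-Wx). \tag{21}
$$

In particular, $\Gamma(\theta)=R^*(-r)$. Since $\frac12\|x\|_P^2\le R(x)\le\frac\Lambda2\|x\|_P^2$, conjugation gives (10).

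**Step 2 (The compressed functions).** We treat $u\ge0$; the other half-line is symmetric. The slope of $\tilde\xi_t$ on $[a,2a]$ is $\xi_t(a)/a\in[0,1]$. On $[2^ia,2^{i+1}a]$ with $1\le i<L$, it is

$$
\frac{\xi_t(2^ia)-\xi_t(2^{i-1}a)}{2^ia}\in[0,\tfrac12].
$$

Elsewhere the slope is zero, so $\tilde\xi_t$ is admissible. Monotonicity of $\xi_t$ gives

$$
0\le\tilde\xi_t(u)\le\xi_t(u)\quad(u\ge0),\qquad\xi_t(u/4)\le\tilde\xi_t(u)\quad(2a\le u\le2^La).
$$

Also, $\int_0^{2a}\xi_t(u/4)\,du\le a^2/2$. Define $\tilde R$ like $R$, with $\tilde\xi_t$ in place of $\xi_t$. Integrating these inequalities shows that $\tilde R\le R$ everywhere, and that

$$
4R(x/4)\le\tilde R(x)+\tfrac12Na^2\qquad\text{whenever }\max_t|z_t^\top x|\le2^La. \tag{22}
$$

**Step 3 (An exact solution of the model).** Taking the inner product of (9) with $x_\star$ gives $\|x_\star\|_P\le\rho$. By (16), $|z_t^\top x_\star|\le N\rho\le2^La$, so (22) applies to $x_\star$.

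Equation (9) says that $\nabla\tilde R(x_\star)=-r-Wx_\star$. Fenchel's equality then gives

$$
\tilde R(x_\star)+r^\top x_\star+\tilde R^*(-r-Wx_\star)=0.
$$

By convexity of $R^*$ and the inequality $R^*\le\tilde R^*$,

$$
R^*(-r-Wx_\star/4)\le\tfrac34R^*(-r)+\tfrac14\tilde R^*(-r-Wx_\star).
$$

Substituting these two relations and (22) into (21) yields

$$
\Gamma(\theta+x_\star/4)\le\tfrac34\Gamma(\theta)+\tfrac18Na^2\le\tfrac{13}{16}\Gamma(\theta).
$$

The last step uses $a^2=\rho^2/\Lambda^2\le\Gamma(\theta)/N^2$ and $N\ge2$.

**Step 4 (An inexact solution).** The function $\Gamma$ is convex, and

$$
\nabla\Gamma(\vartheta)=r(\vartheta)+W\big(\nabla h^*(-W\vartheta)-\nabla h^*(\nabla h(\vartheta))\big).
$$

The map $\nabla h^*$ is 1-Lipschitz from $\|\cdot\|_{P^{-1}}$ to $\|\cdot\|_P$. By (16),

$$
\|\nabla\Gamma(\vartheta)\|_{P^{-1}}\le(1+N)\|r(\vartheta)\|_{P^{-1}}\le\Lambda\|r(\vartheta)\|_{P^{-1}}.
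$$

Take $\vartheta=\theta+x/4$. Since $\|x\|_P\le2\rho$, we have $\|r(\vartheta)\|_{P^{-1}}\le\rho+\Lambda\rho/2\le\Lambda\rho$. By convexity and (10),

$$
\Gamma(\theta+x/4)-\Gamma(\theta+x_\star/4)\le\Lambda^2\rho\cdot\frac{\rho}{32\Lambda^3}\le\frac{\Gamma(\theta)}{16}.
$$

Together with Step 3, this proves the lemma. ∎

### B.3 Proof of Lemma 3.6

**Step 1 (The coarse data are valid).** By (18), $P'\succeq BD\succeq D'$. Each $\psi'_k$ is nondecreasing, with Lipschitz constant at most $B/(\sigma+1)\le1$.

**Step 2 (A monotone inclusion).** Define the set-valued operator

$$
\mathcal A(x,y)=\Big\{\big((P+W)x+Z^\top y+r,\ u-Zx\big):\ \tilde\xi(u)=y\Big\}.
$$

Then $0\in\mathcal A(w_\star)$. When two elements of its graph are compared, the terms involving $W$ and $Z$ cancel. By (4), $\mathcal A$ is therefore 1-strongly monotone in $\|\cdot\|_M$.

By (18), the diagonal part of $K$ and its off-diagonal part each have norm at most $B/\sqrt2$ relative to $M$. Hence

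$$
\|M^{-1}Kv\|_M\le\sqrt2\,B\|v\|_M\le\tfrac\sigma2\|v\|_M. \tag{23}
$$

**Step 3 (The exact step).** Put

$$
\bar y=\chi(\bar Z\bar x+q),\qquad\bar w=(\bar x,\bar y),\qquad\bar w^+=\bar w-\sigma^{-1}M^{-1}K(\bar w-w).
$$

By the definition of $\chi$, there is a vector $u$ with $\tilde\xi(u)=\bar y$ and $u+\sigma\bar y=\bar Z\bar x+\sigma y+Ex$. The coarse equation reads

$$
((\sigma+1)P+W')\bar x+\bar Z^\top\bar y=c'.
$$

These two identities say that

$$
\sigma M(w-\bar w^+)=\sigma M(w-\bar w)+K(\bar w-w)\in\mathcal A(\bar w).
$$

Strong monotonicity gives $\sigma\langle w-\bar w^+,\bar w-w_\star\rangle_M\ge\|\bar w-w_\star\|_M^2$. By (23), $\|\bar w^+-\bar w\|_M\le\frac12\|w-\bar w\|_M$. Expanding the squares as in Tseng (2000),

$$
\begin{aligned}
\|\bar w^+-w_\star\|_M^2
&=\|w-w_\star\|_M^2-2\langle w-\bar w^+,\bar w-w_\star\rangle_M+\|\bar w^+-\bar w\|_M^2-\|w-\bar w\|_M^2\\
&\le\|w-w_\star\|_M^2-\tfrac2\sigma\|\bar w-w_\star\|_M^2-\tfrac34\|w-\bar w\|_M^2\\
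&\le(1-1/\sigma)\|w-w_\star\|_M^2.
\end{aligned}
$$

The last line uses $2/\sigma\le3/4$. The middle line also shows that $\|w-\bar w\|_M\le\frac2{\sqrt3}\|w-w_\star\|_M$.

**Step 4 (The error of the recursive call).** By (16) and the Lipschitz constant of $\chi$,

$$
\|\hat w-\bar w\|_M\le\sqrt{1+N^2/(\sigma+1)^2}\,\|\hat x-\bar x\|_P\le N\zeta\|w-\bar w\|_M.
$$

Using (23) and $B\le N$,

$$
\|w^+-\bar w^+\|_M\le\tfrac32\|\hat w-\bar w\|_M\le\sqrt3\,N\zeta\|w-w_\star\|_M\le\frac{\|w-w_\star\|_M}{12B}.
$$

Since $\sqrt{1-1/\sigma}\le1-1/(6B)$, the triangle inequality completes the proof. ∎

## C Analysis of the Stochastic Method

### C.1 The algorithm

Consider an equation

$$
\beta\theta-c+\sum_iA_i(\theta)=0, \tag{24}
$$

where $\beta>0$ and each $A_i:\mathbb R^d\to\mathbb R^d$ is cocoercive with a constant $\ell_i>0$:

$$
\|A_i(\theta)-A_i(\theta')\|^2\le\ell_i\langle A_i(\theta)-A_i(\theta'),\theta-\theta'\rangle. \tag{25}
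$$

Set

$$
\kappa_i=1+\sqrt{\ell_i/\beta},\qquad Q=\sum_i\kappa_i,\qquad p_i=\kappa_i/Q,\qquad\eta=1/(\beta Q),\qquad\tau_i=\eta/p_i.
$$

---

**Algorithm 2.** Start from $\theta$, with control variates $s_i=A_i(\theta)$. Repeat:

1. Set $\hat\theta=\theta-\eta\,(\beta\theta-c+\sum_js_j)$.
2. Draw an index $i$ with probability $p_i$.
3. Set $\theta\leftarrow(I+\tau_iA_i)^{-1}(\hat\theta+\tau_is_i)$, and then $s_i\leftarrow A_i(\theta)$.

---

This is a nonuniform variant of Point-SAGA (Defazio, 2016). The Lyapunov argument below adapts those of Defazio (2016) and Mishchenko et al. (2022). See Condat and Richtárik (2023) for general randomized proximal steps, and Zhang et al. (2024) for cocoercive operators. Our contribution in this appendix is the decomposition in C.3.

### C.2 One lemma

**Lemma C.1.** *Let $\theta^\circ$ solve (24). After $k$ steps of Algorithm 2,*

$$
\mathbb E\|\theta^{(k)}-\theta^\circ\|^2\le Q^2e^{-k/Q}\|\theta^{(0)}-\theta^\circ\|^2.
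$$

*Proof.* Write $x=\theta-\theta^\circ$, $\hat x=\hat\theta-\theta^\circ$ and $y_i=s_i-A_i(\theta^\circ)$. Define

$$
\Psi=\|x\|^2+\sum_i\nu_i\|y_i\|^2,\qquad\nu_i=\tau_i^2+2\tau_i/\ell_i.
$$

If $i$ is drawn, then $x^++\tau_iy_i^+=\hat x+\tau_iy_i$. Squaring and using (25),

$$
\|x^+\|^2+\nu_i\|y_i^+\|^2\le\|\hat x+\tau_iy_i\|^2.
$$

Average over $i$ and use $p_i\tau_i=\eta$:

$$
\mathbb E\Psi^+\le\|\hat x\|^2+2\eta\Big\langle\hat x,\sum_iy_i\Big\rangle+\sum_i\Big(\nu_i-\frac{2p_i\tau_i}{\ell_i}\Big)\|y_i\|^2.
$$

The first two terms are at most $\|\hat x+\eta\sum_iy_i\|^2=(1-1/Q)^2\|x\|^2$. For the last term,

$$
\frac{2p_i\tau_i}{\ell_i\nu_i}=\frac{2\kappa_i^2}{Q(\kappa_i^2+1)}\ge\frac1Q.
$$

Hence $\mathbb E\Psi^+\le(1-1/Q)\Psi$.

Initially $\|y_i\|\le\ell_i\|x\|$. Since $\tau_i\ell_i\le\kappa_i-1$, we have $\nu_i\ell_i^2\le\kappa_i^2-1$. So the initial value of $\Psi$ is at most $Q^2\|x\|^2$. ∎

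### C.3 Proof of Theorem 5.1

Assumption 3.2 holds because $G\succ0$ and $G\preceq2\Sigma$.

**Step 1 (Cutting the area into triangles).** Take $B=2$, so that $N=2^J\le2n$. Let $D_j$ and $W_j$ be the energy and area of the data polygon after $j$ coarsenings. Then $W_0=W$ and $W_J=0$.

For $1\le j\le J$, group the edges of polygon $j-1$ into $N/2^j$ consecutive pairs $(u,v)$. By (18),

$$
W_{j-1}-W_j=\sum_{(u,v)}\tfrac12(vu^\top-uv^\top),\qquad D_{j-1}=\sum_{(u,v)}(uu^\top+vv^\top)\preceq2^jG.
$$

Put $\alpha_j=2^{-j}/(j(j+1))$ and

$$
P=2G+n\mu I+\sum_{j=1}^J\alpha_jD_{j-1}.
$$

Then $2G\preceq P\preceq4G$, so Lemma 3.4 applies. We never form $P$, and multiplying a vector by $P$ or $G$ costs $O(nd)$.

**Step 2 (The components).** With this $P$, equation (7) has the form (24) with $\beta=2\lambda+n\mu$. Writing $\psi_t$ for the shifted function $e_t$, there are three kinds of components.

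- *Vertices.* The component $\theta\mapsto2(1-\gamma)\phi_t\phi_t^\top\theta+z_t\psi_t(z_t^\top\theta)$ equals $\phi_t$ times a nondecreasing 2-Lipschitz function of $\phi_t^\top\theta$. It satisfies (25) with $\ell=2$.
- *Edges.* The matrix $(z_{t+1}-z_t)(z_{t+1}-z_t)^\top$ satisfies (25) with $\ell=4$.
- *Triangles.* For a pair $(u,v)$ at level $j$, take $A=\frac12(vu^\top-uv^\top)+\alpha_j(uu^\top+vv^\top)$. It satisfies (25) with $\ell=4/\alpha_j$.

To check the last claim, let $x_u=u^\top x$ and $x_v=v^\top x$. Then

$$
Ax=(\alpha_jx_u-x_v/2)u+(\alpha_jx_v+x_u/2)v,\qquad x^\top Ax=\alpha_j(x_u^2+x_v^2).
$$

Since $\|u\|^2+\|v\|^2\le8$ and $\alpha_j\le1/4$, we get $\|Ax\|^2\le8(\alpha_j^2+\frac14)(x_u^2+x_v^2)\le4(x_u^2+x_v^2)$.

There are at most $3N$ components, and

$$
\sum_i\sqrt{\ell_i}\le4N+2N\sum_{j\ge1}2^{-j/2}\sqrt{j(j+1)}=O(n).
$$

Therefore $Q=O(n+\sqrt{n/\mu})$.

**Step 3 (Cost and accuracy).** Each resolvent reduces to a scalar piecewise affine equation with $O(1)$ pieces or to a $2\times2$ linear system. If we maintain $\sum_js_j$ and sample from an alias table, one step of Algorithm 2 costs $O(d)$.

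We have $\beta I\preceq P\preceq(4\lambda+8n)I$, so the condition number of $P$ is at most $2+8/\mu$. Run Algorithm 2 on (7) with $\theta=\theta_k$, starting at $\theta_k$. By Lemma C.1, $O(Q\log(2n+1/\mu))$ steps produce $\theta_{k+1}$ with

$$
\mathbb E\big[\|\theta_{k+1}-\mathcal T(\theta_k)\|_P^2\,\big|\,\theta_k\big]\le96^{-2}\,\|\theta_k-\mathcal T(\theta_k)\|_P^2.
$$

By Minkowski's inequality, (15) holds in conditional root mean square. Starting from $\theta_0=0$, we obtain

$$
\mathbb E\|\theta_k-\theta_\star\|_\Sigma^2\le8n^2(0.96)^{2k}\|\theta_\star\|_\Sigma^2.
$$

Taking $k=O(\log(n/\varepsilon))$ proves the theorem. ∎
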